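\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\begin{document}

\title{Convergence of effective resistance by reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effective resistance (ER) between two fixed regions of a point cloud
converges, as the sample grows, to an ER on the underlying metric space, and
the voltages converge with it. Bhattacharjee, Cloninger, Freund and
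Oslandsbotn obtained this theorem by showing that a power of an averaging
operator on the random graph is a contraction with high probability.

We give a short, self-contained proof that needs no information about the
connectivity of the random graph. It applies Green's reciprocity identity to
two test functions, and its only probabilistic estimate is the variance of a
sample mean. The proof also shows that, with $n$ points, the expected error in
the inverse of the ER is at most $2/\sqrt n$, whatever the space, the kernel
and the regions.
\end{abstract}

\section{Introduction}

A point cloud becomes an electrical network once nearby points are joined by
resistors, and the effective resistance (ER) of this network is a natural way
to measure distances in the cloud. Between single points, however, the ER of a
large random neighborhood graph reflects little more than the two degrees
\cite{vonluxburg}. Bhattacharjee et al.~\cite{BCFO} therefore replaced the two
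points by two fixed regions. Their main result \cite[Theorem 4.4]{BCFO} says
that the resulting voltages and resistances converge in probability to their
counterparts on the metric space from which the points are drawn.

The difficulty in proving this is the following.

\begin{problem}[Dependence on the sample]\label{problem}
The voltage at each vertex depends on the whole sample, so the law of large
numbers does not apply to averages of the voltage.
\end{problem}

In \cite{BCFO}, Problem~\ref{problem} is solved by proving that the random
network is stable. One builds a chain of sets leading to the source and the
sink, shows by Hoeffding's inequality and a union bound that every vertex can
follow the chain, deduces that a power of the random averaging operator is a
contraction, and perturbs its fixed point. With the construction of the limit,
this takes sixteen lemmas.

Our proof omits all four steps. The Laplacian is symmetric, so it can be moved
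off the random voltage and onto a \emph{non-random} test function, where its
error is that of an ordinary sample mean. The random voltage then appears only
as a factor between $0$ and $1$, and its dependence on the sample is harmless.
One test function gives the resistance, and another gives the voltage.

The contributions of this paper are these:
\begin{itemize}
\item We prove both parts of \cite[Theorem 4.4]{BCFO}, including the existence
of the limit, from first principles.
\item We use neither compactness nor a uniform lower bound on the degrees,
both of which enter the original proof \cite[Appendix C.2]{BCFO}.
\item We obtain explicit error bounds for every sample size.
\end{itemize}

Section~\ref{sec:graphs} sets up the notation and the reciprocity identity.
Section~\ref{sec:space} defines the limit, and Section~\ref{sec:convergence}
states the theorem. The proofs are in Appendices~\ref{app:limit}
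and~\ref{app:convergence}.

\subsection{Related work}

The model and the convergence statement are due to Bhattacharjee et
al.~\cite{BCFO}, who treat a grounded variant in \cite{voltage}. The
deterministic estimate \eqref{eq:decay} is also in \cite[Appendix B]{BCFO},
and we reprove it. Their separate statements on the triangle inequality and on
$\alpha$-covers are not considered here.

Our tools are classical. Reciprocity belongs to the basic theory of electrical
networks, for which see Doyle and Snell~\cite{doyle}. Estimating an error by
testing it against the solution of a dual problem is the Aubin--Nitsche
argument from numerical analysis \cite{aubin,nitsche}; see Giles and
S\"uli~\cite{giles} for its use with fluxes and other functionals. Treating
the graph Laplacian of a fixed function as a sample mean is standard
\cite{hein}.

For shrinking bandwidths and smooth data, Garc\'ia Trillos and
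Murray~\cite{murray} and Calder et al.~\cite{calder} prove uniform convergence
using the maximum principle. That method controls all vertices simultaneously,
whereas we need only one expectation. For a fixed bandwidth on a closed
manifold, Zhang~\cite{zhang} studies limits of capacities through
$\Gamma$-convergence. A cut-off term similar to the one in
\eqref{eq:voltage-rate} appears in Zhong et al.~\cite[Theorem 4.1]{zhong}.
Apart from \cite{BCFO}, we know of no earlier proof of the theorem for general
kernels and measurable regions.

\section{Resistor Graphs}\label{sec:graphs}

This section describes finite graphs and metric spaces in a common notation.
Let $M$ be a metric space and $k:M\times M\to[0,1]$ a measurable kernel, which
is symmetric because the graphs are undirected. Fix disjoint measurable sets
$M_s$ (the source) and $M_g$ (the sink), and put
$U=M\setminus(M_s\cup M_g)$.

For a probability measure $\nu$ on $M$ and bounded measurable $f,h$, write
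$\ip{f}{h}_\nu=\int fh\,d\nu$, and define the \emph{degree} and the
\emph{Laplacian} at any $x\in M$ by
\[
D_\nu(x)=\int k(x,y)\,d\nu(y),\qquad
L_\nu f(x)=\int k(x,y)\bigl(f(x)-f(y)\bigr)\,d\nu(y).
\]
A finite graph is the case where $\nu$ has finite support. Exchanging $x$ and
$y$ gives Green's identity
\begin{equation}\label{eq:green}
\ip{f}{L_\nu h}_\nu
=\frac12\iint k(x,y)\bigl(f(x)-f(y)\bigr)\bigl(h(x)-h(y)\bigr)\,d\nu(x)\,d\nu(y)
=\ip{h}{L_\nu f}_\nu .
\end{equation}
The \emph{energy} of $f$ is
$E_\nu(f)=\iint k(x,y)(f(x)-f(y))^2\,d\nu(x)\,d\nu(y)=2\ip{f}{L_\nu f}_\nu$.

\begin{definition}[Voltage and current]\label{def:voltage}
Let $V$ be the set of measurable $v:M\to[0,1]$ with $v=1$ on $M_s$ and $v=0$
on $M_g$. A \textbf{$\nu$-voltage} is a function $v\in V$ that obeys
Kirchhoff's law $L_\nu v(x)=0$ at every $x\in U$. Its \textbf{current} is
$J_\nu(v)=\ip{\ind_{M_s}}{L_\nu v}_\nu\ge0$.
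\end{definition}

\begin{lemma}[Reciprocity]\label{lem:reciprocity}
Let $v$ be a $\nu$-voltage, and let $h$ be a bounded measurable function equal
to a constant $c$ on $M_s$ and to $0$ on $M_g$. Then
$\ip{v}{L_\nu h}_\nu=c\,J_\nu(v)$.
\end{lemma}

\begin{proof}
We have $h\,L_\nu v=c\,\ind_{M_s}L_\nu v$ everywhere. Integrate and apply
\eqref{eq:green}.
\end{proof}

\section{Effective Resistance over metric spaces}\label{sec:space}

We now take $\nu$ to be the data distribution $\mu$, and drop the subscript
$\mu$.

\subsection{Technical conditions}

The assumptions are those of \cite[Theorem 4.4]{BCFO}. First, the normalized
kernel $\hat k(x,y)=k(x,y)/D(x)$ is defined, that is, $D(x)>0$ for each $x$.
Write $Pf(x)=\int\hat k(x,y)f(y)\,d\mu(y)$. Second, there are an integer
$m\ge1$ and a number $\alpha>0$ such that
\begin{equation}\label{eq:hypothesis}
P^m\ind_{M_s\cup M_g}(x)\ge\alpha\qquad\text{for all }x\in M.
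\end{equation}
In the notation of \cite{BCFO}, this reads $M=C^m_\alpha(M_g\cup M_s)$.

\subsection{Defining the limit}

\begin{proposition}\label{prop:limit}
Under these conditions there is exactly one $\mu$-voltage $v^*$. It minimizes
$E$ over $V$, and every minimizer equals $v^*$ almost everywhere.
\end{proposition}

The proof is in Appendix~\ref{app:limit}. The energy ignores null sets, so a
statement about every point of $M$ has to refer to one version of the
minimizer. We use the version $v^*$ that obeys Kirchhoff's law on all of $U$,
which is the one selected by the fixed-point equation in
\cite[Appendix B]{BCFO}.

\begin{definition}[ER on the metric space]
Put $J=J_\mu(v^*)$ and $R^\mu(M_s,M_g)=1/J$.
\end{definition}

Condition \eqref{eq:hypothesis} allows $J=0$. We therefore set $1/0=\infty$
and take limits of resistances in $[0,\infty]$.

\section{Convergence of the region-based effective resistance}
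\label{sec:convergence}

\subsection{The sampled graph}

Let $x_1,\dots,x_n$ be independent points with law $\mu$, and let
$\mu_n=\frac1n\sum_i\delta_{x_i}$. We shorten the subscript $\mu_n$ to $n$.
The graph $G_n$ on the sample $X_n$ has weights $W_{ij}=k(x_i,x_j)/n^2$, so
its energy $\sum_{i,j}W_{ij}(v(x_i)-v(x_j))^2$ is exactly $E_n(v)$.

\begin{definition}[Sample voltage and region-based ER \cite{BCFO}]
Let $v_{X_n}:X_n\to[0,1]$ minimize $E_n$ subject to being $1$ on
$X_n\cap M_s$ and $0$ on $X_n\cap M_g$. Define $v_n^*\in V$ by
\begin{equation}\label{eq:extension}
v_n^*(x)=\frac{\sum_i k(x,x_i)\,v_{X_n}(x_i)}{\sum_i k(x,x_i)}
\qquad(x\in U).
\end{equation}
Put $J_n=\sum_{i:\,x_i\in M_s}\sum_j W_{ij}\bigl(v_n^*(x_i)-v_n^*(x_j)\bigr)$
and $R_n(M_s,M_g)=1/J_n$.
\end{definition}

For definiteness, we take $v_{X_n}=0$ on components of $G_n$ that miss
$M_s\cup M_g$, and $0/0=0$ in \eqref{eq:extension}.

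Clipping a function to $[0,1]$ does not increase its energy, so $v_{X_n}$ is
also a minimizer among real-valued functions. Differentiating the energy gives
$L_nv_{X_n}=0$ on $X_n\cap U$. Hence $v_n^*$ agrees with $v_{X_n}$ on the
sample, and \eqref{eq:extension} says that $L_nv_n^*=0$ on $U$. Thus
\emph{$v_n^*$ is a $\mu_n$-voltage with current $J_n$}. This is the only
property of $v_n^*$ that we use.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Under the conditions of Section~\ref{sec:space}, as $n\to\infty$:
\begin{enumerate}
\item $v_n^*(x)\to v^*(x)$ in probability, for every $x\in M$.
\item $R_n(M_s,M_g)\to R^\mu(M_s,M_g)$ in probability.
\end{enumerate}
More precisely, for all $n\ge1$, $x\in M$ and $\delta>0$,
\begin{align}
D(x)\,\bbE\,|v_n^*(x)-v^*(x)|
&\le\frac{2}{\sqrt n}\Bigl(1+\frac{m}{\alpha\delta}\Bigr)+\mu(D<\delta),
\label{eq:voltage-rate}\\
\bbE\,|J_n-J|&\le\frac{2}{\sqrt n}.\label{eq:current-rate}
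\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:convergence}.

\begin{remark}
If $\inf D>0$, the choice $\delta=\inf D$ gives the rate $n^{-1/2}$ for the
voltage too. The order in \eqref{eq:current-rate} cannot be improved. Indeed,
if $k\equiv1$, $U=\emptyset$ and $\mu(M_s)=1/3$, then
$J_n=\mu_n(M_s)(1-\mu_n(M_s))$, and $\sqrt n\,(J_n-J)$ has a non-degenerate
normal limit.
\end{remark}

\appendix

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}

Let $Af=\ind_U\,Pf$. This operator preserves order, and $Lf=D\,(f-Af)$ on $U$.
We have $A\ind_U\le\ind_U$, while \eqref{eq:hypothesis} gives
$A^m\ind_U\le\ind_U\,P^m\ind_U\le(1-\alpha)\ind_U$. Therefore
\begin{equation}\label{eq:decay}
A^j\ind_U\le(1-\alpha)^{\lfloor j/m\rfloor}\ind_U,
\qquad\text{and so}\qquad
\sum_{j\ge0}A^j\ind_U\le\frac m\alpha\,\ind_U .
\end{equation}

\paragraph{Existence.}
Put $v^*=\sum_{j\ge0}A^j\ind_{M_s}$. The partial sums are at most $1$ by
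induction, because $\ind_{M_s}+A1\le1$. By monotone convergence
$v^*=\ind_{M_s}+Av^*$, so $v^*$ is a $\mu$-voltage.

\paragraph{Minimality and uniqueness.}
Let $v\in V$ and $u=v-v^*$, so that $|u|\le\ind_U$. Then $u\,Lv^*=0$, and
\eqref{eq:green} gives $E(v)=E(v^*)+E(u)$. Hence $v^*$ is a minimizer. If $v$
is also a $\mu$-voltage, then $u=Au$, and $|u|=|A^ju|\le A^j\ind_U\to0$
everywhere. If $v$ is only assumed to be a minimizer, then $E(u)=0$, so $Lu=0$
and $u=Au$ almost everywhere. As $A$ ignores null sets, the same bound gives
$u=0$ almost everywhere. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:convergence}

Throughout, $w=v_n^*-v^*$, so that $|w|\le\ind_U$.

\subsection{Testing the error against a fixed function}

If $f$ is non-random and $|f|\le b$, its sample mean has variance at most
$b^2/n$. Hence
\begin{equation}\label{eq:mean}
\bbE\,\Bigl|\int f\,d\mu_n-\int f\,d\mu\Bigr|\le\frac b{\sqrt n}.
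\end{equation}

\begin{lemma}\label{lem:test}
Let $h:M\to[0,b]$ be a non-random measurable function equal to a constant $c$
on $M_s$ and to $0$ on $M_g$. Then
\[
\bbE\,\bigl|c\,(J_n-J)-\ip{w}{Lh}_n\bigr|\le\frac{2b}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:reciprocity} gives $cJ_n=\ip{v_n^*}{L_nh}_n$ and
$cJ=\ip{v^*}{Lh}$. Therefore
\[
c\,(J_n-J)-\ip{w}{Lh}_n
=\ip{v_n^*}{L_nh-Lh}_n+\bigl(\ip{v^*}{Lh}_n-\ip{v^*}{Lh}\bigr).
\]
Since $|v^*Lh|\le b$, the second term has expected absolute value at most
$b/\sqrt n$ by \eqref{eq:mean}. Since $0\le v_n^*\le1$, the first is at most
$\frac1n\sum_i|L_nh(x_i)-Lh(x_i)|$ in absolute value. Now fix $i$ and
condition on $x_i$. Then $L_nh(x_i)$ is the average over $j$ of the terms
$k(x_i,x_j)(h(x_i)-h(x_j))\in[-b,b]$. The term $j=i$ is zero, and the others
are independent with mean $Lh(x_i)$. Thus
\[
\bbE\bigl[(L_nh(x_i)-Lh(x_i))^2\bigm|x_i\bigr]
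\le\frac{(n-1)b^2+(Lh(x_i))^2}{n^2}\le\frac{b^2}{n},
\]
and the first term also has expected absolute value at most $b/\sqrt n$.
\end{proof}

\subsection{Choosing the two test functions}

\paragraph{The resistance.}
Take $h=v^*$ in Lemma~\ref{lem:test}, with $b=c=1$. Since $w\,Lv^*=0$
everywhere, this is \eqref{eq:current-rate}. So $J_n\to J$ in probability, and
part 2 follows because $t\mapsto1/t$ is continuous on $[0,\infty]$.

\paragraph{The voltage.}
We may assume $x\in U$, since $w=0$ elsewhere. Write $k_x=k(x,\cdot)$.
Kirchhoff's law for $v_n^*$ gives $D_n(x)w(x)-\ip{w}{k_x}_n=-L_nv^*(x)$. As
$Lv^*(x)=0$, we can rewrite this as
\begin{equation}\label{eq:point}
D(x)w(x)=\ip{w}{k_x}_n+\bigl(D(x)-D_n(x)\bigr)w(x)
+\bigl(Lv^*(x)-L_nv^*(x)\bigr).
\end{equation}
By \eqref{eq:mean} and $|w|\le1$, each of the last two terms has expected
absolute value at most $1/\sqrt n$. For the first term, take
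\[
h=\sum_{j\ge0}A^jf,\qquad\text{where}\quad
f=\frac{k_x}{D}\,\ind_{U\cap\{D\ge\delta\}}\le\frac1\delta\,\ind_U .
\]
By \eqref{eq:decay}, $0\le h\le\frac{m}{\alpha\delta}\ind_U$. Also $h-Ah=f$,
so $Lh=k_x\ind_{\{D\ge\delta\}}$ on $U$. Since $|w|\le\ind_U$,
Lemma~\ref{lem:test} with $c=0$ gives
\[
\bbE\,|\ip{w}{k_x}_n|
\le\bbE\,|\ip{w}{Lh}_n|+\bbE\,\mu_n(D<\delta)
\le\frac{2m}{\alpha\delta\sqrt n}+\mu(D<\delta).
\]
With \eqref{eq:point}, this proves \eqref{eq:voltage-rate}. Finally, $D>0$
everywhere, so $\mu(D<\delta)\to0$ as $\delta\to0$. Taking $\delta=n^{-1/4}$
proves part 1. \qed

\end{document}
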